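\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\done}{\hfill$\blacksquare$}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\textbf{The Memory of Volatility \\ Generated by Multifractal Durations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the memory of the counts and realized volatility generated by the Markov-Switching Multifractal Duration (MSMD) model. Apart from periodic cases and one boundary case, the autocorrelation function of counts converges to that of fractional Gaussian noise as the number of multipliers grows. The memory parameter $d$ always lies in $(0,1/2)$ and depends only on the law of the multiplier $M$ and the frequency ratio $b$. If $\E(M\log M)<\log b$, it solves $\E(M^{-2d})=b^{1-2d}$, and the relative error vanishes uniformly over an exponentially long range of lags. For more dispersed multipliers the formula changes twice, the second time with a jump. The memory of durations is therefore not passed on to volatility. Every pair of memory parameters in $(0,1/2)$ occurs, and volatility has long memory in the limit even when the limiting autocorrelations of durations are summable. We also obtain the scaling exponents of the moments of counts of every order above one.
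\end{abstract}

\section{Introduction}
One reason to model the durations between market events is to explain volatility. If the price moves by an independent amount at each event, its conditional variance over an interval is proportional to the number of events in that interval. Persistent durations may then account for persistent volatility. Deo, Hurvich, Soulier and Wang (2009) make this precise. They show, under mixing and moment conditions, that if the partial sums of durations converge to fractional Brownian motion, then durations, counts and realized volatility have the same memory parameter.

The Markov-Switching Multifractal Duration (MSMD) model was proposed by \v{Z}ike\v{s}, Barun\'{\i}k and Shenai (2012), henceforth ZBS, and by Chen, Diebold and Schorfheide (2013), following the volatility model of Calvet and Fisher (2004). Its expected duration is a product of $k$ multipliers that switch at geometrically spaced frequencies. The main attraction of the model is that the autocorrelations of durations decay hyperbolically over a range of lags that grows with $k$. What this implies for volatility has remained open. ZBS prove that counts have short memory for each fixed $k$, and they turn to simulation to show that realized volatility can nevertheless be highly persistent. Aldrich, Heckenbach and Laughlin (2014) also rely on simulation. The difficulty is that the multipliers switch in event time, so their speed in calendar time depends on their own values.

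We solve this problem in the limit of many multipliers. First, we show that the autocorrelation function of counts converges to that of fractional Gaussian noise, and we compute its memory parameter $d$. The limit does not depend on the innovations, on the highest switching frequency or on the sampling interval. Realized variance has the same autocorrelations up to an explicit factor. There are three regimes, with a different formula for $d$ in each.

Second, we show that the memory parameter is not preserved. The memory of durations is set by the second moment of the multiplier, and that of volatility by a negative or fractional moment. The two parameters can be prescribed independently. Moreover, $d$ is positive even when the limiting autocorrelations of durations are summable. Finally, we find the scaling function of the moments of counts, and hence of returns in calendar time.

The closest mathematical work concerns inverses of multifractal measures. In the first regime our exponents are those suggested by the inversion formula of Mandelbrot and Riedi (1997) and by the KPZ relation for cascades of Benjamini and Schramm (2009). Those results describe dimensions and spectra of singular measures. Binder and Kojar (2023, 2024) give moment bounds and decoupling estimates for the inverse of subcritical Gaussian multiplicative chaos. We are not aware of earlier lag-by-lag asymptotics for the autocorrelations of an inverse cascade. In the other two regimes the cascade is in the degenerate range of Kahane and Peyri\`ere (1976), and the formula of the first regime no longer holds. The second regime reflects the freezing transition of Derrida and Spohn (1988). The third is related to the stable limits for sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005) and for trap models (Ben Arous and \v{C}ern\'y, 2006).

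Section 2 sets out the model and Section 3 states the main result. Section 4 compares the memory of durations with that of volatility, and Section 5 treats higher moments. Section 6 concludes. All proofs are in the Appendix.

\section{The MSMD Model}
Fix $b>1$ and $\gamma\in(0,1)$, and put $\nu=-b\log(1-\gamma)$. The durations are
\begin{equation}
X_i=\psi_i\epsilon_i,\qquad \psi_i=\prod_{l=1}^k M_{l,i},\qquad i\in\mathbb Z .
\end{equation}
At each step $i$, the multiplier at level $l$ is \emph{refreshed} with probability $1-\exp(-\nu b^{-l})$, that is, replaced by an independent copy of a random variable $M$. Otherwise it keeps its value. The levels are stationary, independent of each other, and independent of the iid innovations $\epsilon_i$. This is the model of ZBS with unit mean duration and with the levels numbered from fastest to slowest. The fastest level is refreshed with probability $\gamma$. All limits are taken as $k\to\infty$ with the other parameters fixed.

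\subsection{Assumptions}
We assume the following throughout.
\begin{itemize}
\item[(A1)] $M$ is positive and not constant, $\E M=1$, and $\varphi(\sigma):=\log \E M^\sigma$ is finite for all real $\sigma$.
\item[(A2)] $\epsilon_1$ is positive with unit mean, and has a density $f_\epsilon$ such that $xf_\epsilon(x)$ is of bounded variation.
\end{itemize}
Condition (A1) covers the binomial multiplier, equal to $m_0$ or $2-m_0$ with equal probabilities, and the log-normal multiplier, $\log M\sim \mathrm N(-\lambda,2\lambda)$. After taking reciprocals and normalizing, it also covers specifications in which these multipliers act on the intensity. Condition (A2) covers the exponential, Weibull, Burr, generalized gamma and log-normal laws.

If $\log M$ is concentrated on a translate of some lattice $\ell\mathbb Z$, take $\ell$ maximal and put $\G=\{e^{\ell i}:i\in\mathbb Z\}$. Otherwise put $\G=(0,\infty)$. We call the model \emph{aperiodic} if either
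\begin{itemize}
\item $\G=(0,\infty)$, or
\item $\E(M\log M)<\log b$ and $\log(b/M)$ is not concentrated on the integer multiples of any one number.
\end{itemize}
Log-normal models are always aperiodic. Given $m_0$, a binomial model with $\E(M\log M)<\log b$ is aperiodic for all but countably many $b$.

\subsection{Counts and realized volatility}
The durations are stationary under $\PP$. Let $\PP^N$ be the law of the time-stationary point process whose Palm distribution is $\PP$. Moments under $\PP^N$ carry the subscript $N$. Let $N(t)$ be the number of events in $(0,t]$. For a sampling interval $\Delta$, the counts are $N_h=N((h+1)\Delta)-N(h\Delta)$.

As in Oomen (2006) and ZBS, the log price moves at each event by an iid $\mathrm N(0,\sigma_\xi^2)$ amount, independent of the event times. The realized variance $RV_h$ is the sum of the squared returns over $J$ equal subintervals of $(h\Delta,(h+1)\Delta]$, where $J\ge1$ is fixed.

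\section{Memory of counts and realized volatility}
The regime of the model is determined by the constant
\begin{equation}\label{eq:B}
B=\min_{0<\theta\le1}\,(b\,\E M^\theta)^{1/\theta}.
\end{equation}
We have $B=b$ if $\E(M\log M)\le\log b$, and $B<b$ otherwise. Define $d>0$ by
\begin{equation}\label{eq:d}
\begin{cases}
B^{2d}\,\E(M^{-2d})=b & \text{if } B>1,\\[2pt]
\E(M^{2d}\log M)=0 & \text{if } B<1.
\end{cases}
\end{equation}
In both cases $d$ is unique and lies in $(0,1/2)$. Indeed, Jensen's inequality gives $\log B\ge\log b+\E\log M$. The convex function $s\mapsto s\log B+\varphi(-s)$ thus starts at zero with positive slope and exceeds $\log b$ at $s=1$. In the second case $2d$ minimizes the strictly convex function $\varphi$, which vanishes at $0$ and $1$.

The autocorrelation function of fractional Gaussian noise with memory parameter $d$ is
\[
\rho_d(h)=\tfrac12\left[(h+1)^{1+2d}-2h^{1+2d}+(h-1)^{1+2d}\right],\qquad h\ge1 .
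\]
It takes values in $(0,1)$, and $\rho_d(h)\sim d(1+2d)h^{2d-1}$ as $h\to\infty$.

\begin{proposition}\label{p:main}
Let the model be aperiodic with $B\ne1$, and fix $\Delta_0>0$. The suprema below are over all $\Delta\ge\Delta_0$ and all integers $h\ge1$ with $h\Delta\le T_k$.
\begin{itemize}
\item[(a)] If $\E(M\log M)<\log b$ and $T_k=o(b^k)$, then
\[
\sup\left|\frac{\Corr_N(N_0,N_h)}{\rho_d(h)}-1\right|\to0 .
\]
\item[(b)] If $B>1$ and $\limsup k^{-1}\log T_k<\log B$, or if $B<1$ and $k^{-1}\log T_k\to0$, then
\[
\sup\left|\frac{\log\Corr_N(N_0,N_h)}{\log\rho_d(h)}-1\right|\to0 .
\]
In particular, $\Corr_N(N_0,N_h)\to\rho_d(h)$ for every fixed $\Delta$ and $h$.
\item[(c)] Both statements remain true with $(1+2J^{-2d})\,\Corr_N(RV_0,RV_h)$ in place of $\Corr_N(N_0,N_h)$.
\end{itemize}
\end{proposition}

The proof is in Section A.5. The slowest multiplier lasts for about $b^k$ events, so part (a) covers every horizon that is short relative to its mean lifetime. There is no conflict with the short-memory result of ZBS, in which $k$ is fixed and the horizon tends to infinity.

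Formula (\ref{eq:d}) has the following informal explanation. Over $b^j$ consecutive events the $k-j$ slowest multipliers hardly move, and the $j$ fastest ones contribute a total of about $B^j$. The elapsed time is therefore about $B^j$ times a product of $k-j$ copies of $M$. By Markov's inequality, such stretches contribute at most about
\[
t^s\,b^jB^{-sj}(\E M^{-s})^{k-j}
\]
to the expected number of events within time $t$ of a given event. The value $s=2d$ is the one for which this bound does not depend on $j$. Most of the covariance of counts thus comes from episodes in which the slow multipliers are small and trading is fast.

When $B<1$, all the multipliers are typically refreshed within a vanishing amount of calendar time. Time then accumulates through rare long pauses, whose local tail index is $2d$.

\section{Relation to the memory of durations}
Suppose that $\E\epsilon_1^2<\infty$. The autocovariance formula in Section 2.2 of ZBS gives, for $h\ge1$,
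\[
\lim_{k\to\infty}\Corr(X_0,X_h)=\frac1{\E\epsilon_1^2}\prod_{l=1}^\infty\frac{1+\Var(M)\exp(-\nu hb^{-l})}{\E M^2}\asymp h^{-\delta},
\qquad \delta=\log_b\E M^2,
\]
where $\asymp$ means that the ratio is bounded above and away from zero. This is the exponent of Calvet and Fisher (2004). If $\delta<1$, durations have memory parameter $d_X=(1-\delta)/2$. If $\delta>1$, their limiting autocorrelations are summable.

\begin{proposition}\label{p:pairs}
For every $b>1$, every pair $(d_X,d)\in(0,1/2)^2$ is attained by an aperiodic MSMD model with $\E(M\log M)<\log b$.
\end{proposition}

The proof is in Section A.6. The two parameters may still happen to be close. In the eight-multiplier design simulated by ZBS, with $m_0=1.55$ and $b=3$, we have $d_X\approx0.38$ and $d\approx0.39$.

For log-normal multipliers everything is explicit. Put $a=\lambda/\log b$. Then $\delta=2a$, $B=b^{2\sqrt a-a}$ for $a\ge1$, and
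\begin{equation}
d=\begin{cases}
\dfrac{\sqrt{a^2+6a+1}-1-a}{4a}, & 0<a\le1,\\[9pt]
\dfrac{\sqrt2-1}{2\sqrt a}, & 1\le a<4,\\[9pt]
1/4, & a>4 .
\end{cases}
\end{equation}
For $a<1/2$, volatility is strictly more persistent than durations. For $a>1/2$ the limiting autocorrelations of durations are summable, yet $d$ stays above $0.1$. At $a=4$ the memory parameter jumps from about $0.104$ to $0.25$.

\section{Moment scaling in calendar time}
Counts have finite moments of all orders. The absolute moment of order $2q$ of the return over $(0,t]$ is a constant multiple of $\E_N N(t)^q$, so the next result also gives the scaling function of returns. It does not require aperiodicity.

\begin{proposition}\label{p:mom}
Let $q>1$, and let $t_k$ be bounded away from zero with $k^{-1}\log t_k\to\tau$. Suppose that one of the following holds, and define $\zeta(q)>1$ accordingly:
\begin{itemize}
\item[(a)] $\tau<\log B$, and $\E\big[(B/M)^{\zeta(q)-1}\big]=b^{q-1}$;
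\item[(b)] $\log B<\tau<\E(M\log M)$, and $\zeta(q)=1+(q-1)\theta$, where $\varphi'(\theta)=\tau$.
\end{itemize}
Then
\[
\frac{\E_N N(ut_k)^q}{\E_N N(t_k)^q}\to u^{\zeta(q)}
\]
for every $u\in\G$, and for every $u>0$ if the model is aperiodic. For $q=2$ the same holds for variances.
\end{proposition}

The proof is in Section A.7. At fixed horizons $\zeta(2)=1+2d$, so (\ref{eq:d}) gives the growth exponent of the variance in periodic models too. In the log-normal model with $a\le1$, the scaling function solves the KPZ equation $q=a\zeta^2+(1-a)\zeta$. At fixed horizons it equals $1+(\sqrt q-1)/\sqrt a$ for $1\le a<4$, and $(q+1)/2$ for $a>4$.

\section{Conclusion}
In the limit of many multipliers, the MSMD model generates long memory in counts and realized volatility. The memory parameter is given by (\ref{eq:d}), and it cannot be inferred from the memory parameter of durations. The formula links the parameters of a duration model to the persistence of volatility, and so provides a restriction that could be confronted with data.

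Some questions remain. We have not treated the boundary $B=1$. For periodic models we obtain the scaling exponents but not the limiting autocorrelation function. Our results concern population moments and give no rate in $k$. An empirical test would need both a rate and a theory for sample autocorrelations.

\appendix
\section{Mathematical appendix}

\subsection{Notation and standard results}
Positive constants $c$ and $C$ may change from line to line. They never depend on $k$, on the number of durations summed or on a level index. Construct all levels $l\ge1$ on one space, and put
\[
X_i^{(r)}=\epsilon_i\prod_{l\le r}M_{l,i},\qquad S_{n,r}=\sum_{i=1}^nX_i^{(r)},\qquad S_n=S_{n,k}.
\]
Let $\Pi_m$ denote a product of $m$ independent copies of $M$. Let $F_{n,r}$ be the event that level $r$ is refreshed at one of the steps $2,\dots,n$, and let $F_{n,0}$ be the sure event. Thus $\PP(F_{n,r})\le\nu nb^{-r}$ for $r\ge1$. Let $A_n=\{S_{n,0}\ge n/2\}$. Since the innovations are positive with unit mean, $\PP(A_n^c)\le e^{-cn}$.

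Write $v=\log B$, and note that $\varphi'(1)=\E(M\log M)$. The function $\theta\varphi'(\theta)-\varphi(\theta)$ increases strictly from zero on $[0,\infty)$. If $\varphi'(1)\ge\log b$, it equals $\log b$ at a unique $\theta_c\in(0,1]$. This point attains the minimum in (\ref{eq:B}), and
\begin{equation}\label{eq:v}
v=\varphi'(\theta_c)=\frac{\log b+\varphi(\theta_c)}{\theta_c}.
\end{equation}

Fix $q>1$ and put $p=q-1$. Define
\[
w_n=(n+1)^q-2n^q+(n-1)^q\sim qp\,n^{p-1},\qquad W(t)=\sum_{n\ge1}w_n\PP(S_n\le t).
\]
The variable $N(t)^q$ is the sum, over the events $x\in(0,t]$, of $(j+1)^q-j^q$, where $j$ is the number of events in $(x,t]$. The process has unit intensity, so Campbell's formula (Baccelli and Br\'emaud, 2003, Chapter 1) gives
\begin{equation}\label{eq:palm}
\E_NN(t)^q=t+\int_0^tW(x)\,dx .
\end{equation}
For $q=2$ we have $W=2U$, where $U(t)=\sum_{n\ge1}\PP(S_n\le t)$ is the renewal function.

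We use three classical facts about random walks.

(F1) \emph{Renewal theorem} (Feller, 1971, XI.1 and XI.9). Let $V_m$ be a random walk on the line with non-arithmetic steps of finite positive mean. If $G$ is continuous almost everywhere and $|G(x)|\le Ce^{-c|x|}$, then $\sum_{m\ge0}\E G(V_m-y)\to\int G/\E V_1$ as $y\to\infty$.

(F2) \emph{Sharp large deviations} (Petrov, 1965). If $\sigma>0$ and $x_m/m\to\varphi'(-\sigma)$, then $\PP(\log\Pi_m\le x_m)=\exp(\sigma x_m+m\varphi(-\sigma)+o(m))$, and
\[
\frac{\PP(\log\Pi_m\le x_m+\log u)}{\PP(\log\Pi_m\le x_m)}\to u^\sigma,\qquad u\in\G .
\]

(F3) \emph{Local limit theorem} (Stone, 1967; H\"oglund, 1979). Let $R_m$ be the centered sum of $m$ independent copies of $\log M$ under the law with density $M^\theta/\E M^\theta$. Let $f_\theta(x)=e^{-\theta x}(1-\exp(-e^x))$. Uniformly in $x\in\mathbb R$ and in $\theta$ in a compact subset of $(0,1)$,
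\[
\sqrt{2\pi m\varphi''(\theta)}\;\E f_\theta(x+R_m)=I\exp\left(-\frac{x^2}{2m\varphi''(\theta)}\right)+o(1).
\]
Here $I=\int f_\theta$ in the non-lattice case. In the lattice case $I$ is $\ell$ times the sum of $f_\theta$ over the translate of $\ell\mathbb Z$ that carries $x+R_m$. In either case $I\asymp1$, and $I$ is unchanged when $\log u$ with $u\in\G$ is added to $x$.

\subsection{Sums of durations}
The limit in the first lemma is the continuous-time measure of Calvet and Fisher (2001). The proof is the usual martingale argument for cascades.

\begin{lemma}\label{l:conv}
Suppose $\varphi'(1)<\log b$. If $r\to\infty$ and $nb^{-r}\to y\in(0,\infty)$, then $(b^{-r}S_{n,r},\mathbf 1_{F_{n,r}})$ converges in law to a pair $(Z(y),\mathbf 1_{F(y)})$ with $\E Z(y)=y$ and $\PP(F(y))=1-e^{-\nu y}$.
\end{lemma}

\noindent\emph{Proof.} Choose $\sigma\in(1,2]$ with $\vartheta:=b^{1-\sigma}\E M^\sigma<1$. For $0\le l\le r$, put $Y_l=\sum_{i\le n}\prod_{l<j\le r}M_{j,i}$. Partition $\{1,\dots,n\}$ into the intervals $I$ between refreshments of level $l$, and let $M_I$ be the value of that level on $I$. Then
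\[
Y_{l-1}-Y_l=\sum_I(M_I-1)\sum_{i\in I}\prod_{l<j\le r}M_{j,i}.
\]
Given the partition and the slower levels, the terms are independent and centered. The interval containing a given index has mean length at most $Cb^l$, so $\E\sum_I|I|^\sigma\le Cnb^{l(\sigma-1)}$. The inequality of von Bahr and Esseen (1965) bounds the $\sigma$-th absolute moment of such a sum by twice the sum of those of its terms. Together with Jensen's inequality it gives
\begin{equation}\label{eq:incr}
\E|Y_{l-1}-Y_l|^\sigma\le C(\E M^\sigma)^{r-l}nb^{l(\sigma-1)}\le Cb^{r\sigma}\vartheta^{r-l}.
\end{equation}

Next, $S_{n,r}-Y_0=o(b^r)$ in $L^1$. To see this, split $\epsilon_i$ into $\min(\epsilon_i,K)$ and $(\epsilon_i-K)_+$, and center both parts. By the same inequality, the contribution of the first part has $\sigma$-th absolute moment at most $2K^\sigma n(\E M^\sigma)^r=o(b^{r\sigma})$. That of the second has $L^1$ norm at most $2n\E(\epsilon_1-K)_+$, and $K$ is arbitrary.

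For fixed $m$, the refreshment times of the levels $r,\dots,r-m+1$, divided by $b^r$, converge to independent Poisson processes with rates $\nu,\dots,\nu b^{m-1}$. Hence $b^{-r}Y_{r-m}$ converges in law, jointly with $\mathbf 1_{F_{n,r}}$, to the integral over $[0,y]$ of the product of the corresponding $m$ jump processes. These integrals form a martingale in $m$ with mean $y$, which is bounded in $L^\sigma$ by (\ref{eq:incr}). Let $Z(y)$ be its limit. By (\ref{eq:incr}) again, $b^{-r}\E|Y_0-Y_{r-m}|\le C\vartheta^{m/\sigma}$ uniformly in $r$. Letting $m\to\infty$ proves the lemma. \done

\begin{lemma}\label{l:neg}
Let $\sigma>0$ and $0<\beta<B$. There is a constant $C$ such that, for all $0\le j\le r$, all $n\ge b^j$ and every event $F$ determined by the refreshment times of the levels above $j$,
\begin{equation}\label{eq:neg}
\E\big[S_{n,r}^{-\sigma};A_n\cap F\big]\le C\,(nb^{-j}\beta^j)^{-\sigma}e^{(r-j)\varphi(-\sigma)}\,\PP(F).
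\end{equation}
If $\varphi'(1)<\log b$, this also holds with $\beta=b$.
\end{lemma}

\noindent\emph{Proof.} The ratio $S_{n,r}/S_{n,j}$ is a weighted average of the products $\prod_{j<l\le r}M_{l,i}$. Condition on the innovations, the levels up to $j$ and all refreshment times. Each product then has the law of $\Pi_{r-j}$, so by convexity
\begin{equation}\label{eq:jensen}
\E\big[S_{n,r}^{-\sigma}\mid\cdot\,\big]\le S_{n,j}^{-\sigma}\,e^{(r-j)\varphi(-\sigma)} .
\end{equation}
It therefore suffices to treat the case where $r=j$ and $F$ is the sure event.

(a) \emph{A bound with positive probability.} We claim that
\begin{equation}\label{eq:seed}
\PP\big(S_{\lceil b^l\rceil,l}\ge c\beta^l\big)\ge c\qquad\text{for all }l\ge0 .
\end{equation}
Durations are positive, so only large $l$ matter. If $\varphi'(1)<\log b$, Lemma \ref{l:conv} gives the claim for all $\beta\le b$.

Otherwise, by (\ref{eq:v}), choose $0<\theta<\theta'<\theta_c$ with $\varphi'(\theta)>\log\beta$. Since $\theta'\varphi'(\theta')-\varphi(\theta')<\log b$, Lemma \ref{l:conv} applies to $M^{\theta'}$ and $\epsilon_i^{\theta'}$, normalized to unit mean. With sums over $i\le\lceil b^l\rceil$, we get $\sum_i(X_i^{(l)})^{\theta'}\ge cb^le^{l\varphi(\theta')}$ with probability at least $c$. By Markov's inequality, $\sum_i(X_i^{(l)})^{\theta}\le Cb^le^{l\varphi(\theta)}$ with probability at least $1-c/2$. When both hold,
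\[
\max_iX_i^{(l)}\ge c\exp\Big(l\,\frac{\varphi(\theta')-\varphi(\theta)}{\theta'-\theta}\Big)\ge c\beta^l ,
\]
which proves (\ref{eq:seed}).

(b) \emph{A bound with high probability.} Cut $\{1,\dots,n\}$ into consecutive pairs of blocks of length $\lceil b^l\rceil$, discarding any remainder. Call a pair good if all levels up to $l$ are refreshed in its first block and the sum of $X_i^{(l)}$ over its second block is at least $c\beta^l$. This event depends only on the refreshments, fresh draws and innovations within the pair, so different pairs are independent. The first requirement has probability at least $\prod_{i\ge0}(1-e^{-\nu b^i})>0$. Given that it is met, the second block has the stationary law. By (\ref{eq:seed}) and the binomial tail bound, there is $c_1\in(0,1/2]$ with
\begin{equation}\label{eq:amp}
\PP\big(S_{n,l}<c_1nb^{-l}\beta^l\big)\le C\exp(-cnb^{-l}).
\end{equation}

(c) \emph{Conclusion.} Put $L=nb^{-j}\beta^j$ and let $0\le m\le j$. Apply (\ref{eq:amp}) with $l=j-m$, noting that $nb^{-l}\beta^l\ge L$ and $nb^{-l}\ge b^m$. Then apply (\ref{eq:jensen}) with exponent $\sigma+1$ to the remaining $m$ levels. This gives
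\[
\PP(S_{n,j}\le xL,\,A_n)\le C\exp(-cb^m)\mathbf 1_{\{m<j\}}+(x/c_1)^{\sigma+1}e^{m\varphi(-\sigma-1)}.
\]
The first term is absent for $m=j$ because $S_{n,0}\ge L/2$ on $A_n$. For small $x$, take $m=\min(j,\lceil2\log_b\log(1/x)\rceil)$. The right side is then at most $Cx^{\sigma+1}(\log(1/x))^C$. Integrating against $\sigma x^{-\sigma-1}dx$ proves (\ref{eq:neg}). \done

\medskip
Taking $j=0$ shows that, for fixed $k$, the quantities $\PP(S_n\le t)$ and $\E e^{-zS_n}$, $z>0$, decay faster than any power of $n$. In particular $W$ is finite.

\subsection{Scaling of the renewal functions}
Except in the case $\tau>v$ below, $s$ denotes the positive root of
\begin{equation}\label{eq:s}
sv+\varphi(-s)=p\log b .
\end{equation}

\begin{lemma}\label{l:W}
Let $t_k$ be bounded away from zero.
\begin{itemize}
\item[(i)] If the model is aperiodic, $\varphi'(1)<\log b$ and $t_k=o(b^k)$, then $W(t_k)\sim C_q\,b^{pk}(t_k/b^k)^s$. The constant $C_q\in(0,\infty)$ does not depend on the sequence.
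\item[(ii)] Let $k^{-1}\log t_k\to\tau$. Suppose that $\tau<v$, or that $v<\tau<\varphi'(1)$, in which case we put $s=p\theta$ with $\varphi'(\theta)=\tau$. Then there are $c_k\to\infty$ with the following property. Every subsequence has a further subsequence along which $W(xt_k)/c_k$ converges, at continuity points, to a positive, finite, nondecreasing function $W_\infty$ on $(0,\infty)$ with
\[
W_\infty(ux)=u^sW_\infty(x),\qquad u\in\G .
\]
For $q=2$, moreover, $c_k/t_k\to\infty$.
\end{itemize}
\end{lemma}

In case (i) we have $v=\log b$ and $\varphi(-s)>0$, so $s<p$. The conclusions of (ii) then hold with $c_k=W(t_k)$ and $W_\infty(x)=x^s$. In the proofs we write $t=t_k$.

\medskip\noindent\textbf{Proof of (i).}

(a) \emph{Decomposition by the slowest refreshed level.} For $r,m\ge0$ define
\[
H_{r,m}(x)=b^{-pr}\sum_{n\ge1}w_n\exp\Big(-\nu(n-1)\sum_{l=r+1}^{r+m}b^{-l}\Big)\PP\big(S_{n,r}\le xb^r,\,A_n\cap F_{n,r}\big).
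\]
Let $r\le k$ be the largest level for which $F_{n,r}$ occurs. Then $S_n=S_{n,r}\prod_{r<l\le k}M_{l,1}$, and the product is an independent copy of $\Pi_{k-r}$. The events $A_n^c$ contribute $O(1)$ to $W$. Hence
\[
W(t)=O(1)+\sum_{m=0}^kb^{p(k-m)}\,\E H_{k-m,m}\big(tb^{m-k}/\Pi_m\big).
\]
By (\ref{eq:s}), $b^{-p}(b/M)^s$ has mean one. Let $\hat\E$ be expectation when each factor of $\Pi_m$ is reweighted by this density. Then $V_m=\log(b^m/\Pi_m)$ is a non-arithmetic random walk with mean step $\log b-\varphi'(-s)>\log b$. Put $y=\log(b^k/t)$ and $G_{r,m}(x)=e^{-sx}H_{r,m}(e^x)$. We obtain
\begin{equation}\label{eq:ren}
W(t)=O(1)+b^{pk}e^{-sy}\sum_{m=0}^k\hat\E\,G_{k-m,m}(V_m-y).
\end{equation}

(b) \emph{Domination.} Choose $s'>s$ with $\vartheta:=b^{s'-p-1}e^{\varphi(-s')}<1$, and let $x\le1$. Use Markov's inequality and Lemma \ref{l:neg} with $\beta=b$, $\sigma=s'$ and $F=F_{n,r}$. For $j<r$, the terms with $b^j\le n<b^{j+1}$ contribute at most $Cx^{s'}\vartheta^{r-j}$ to $H_{r,m}(x)$. For the terms with $n\ge b^r$, use $j=r$, the sure event and some $\sigma>\max(p,s')$. They contribute at most $Cx^\sigma$. Thus $H_{r,m}(x)\le Cx^{s'}$ for $x\le1$.

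For $m\ge1$ the exponential factor also gives $H_{r,m}\le C$. Therefore $G_{r,m}(x)\le Ce^{-c|x|}$, for all $x$ if $m\ge1$ and for $x\le0$ if $m=0$.

(c) \emph{Convergence.} By Lemma \ref{l:conv} and dominated convergence, as $r,m\to\infty$ the functions $H_{r,m}$ converge at continuity points to
\[
H(x)=qp\int_0^\infty z^{p-1}e^{-\nu z/(b-1)}\,\PP(Z(z)\le x,\,F(z))\,dz ,
\]
which is not identically zero. Put $G(x)=e^{-sx}H(e^x)$. Let $G^+$ and $G^-$ be the supremum and infimum of $G_{r,m}$ over $r,m\ge m_1$. Each is $e^{-sx}$ times a monotone function and obeys the bound in (b). So (F1) applies to both, and $\int G^\pm\to\int G$ as $m_1\to\infty$.

Fix $m_1\ge1$. Since $y\to\infty$, the terms with $m<m_1$ in (\ref{eq:ren}) tend to zero. Since $y\le k\log b+O(1)$ and the mean step exceeds $\log b$, we have, for small $c$,
\[
\sum_{m>k-m_1}\hat\E e^{-c|V_m-y|}\le e^{cy}\sum_{m>k-m_1}\big(\hat\E e^{-cV_1}\big)^m\to0 .
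\]
Up to $o(1)$, the sum in (\ref{eq:ren}) thus lies between the two sums $\sum_{m\ge0}\hat\E G^\pm(V_m-y)$. By (F1), and letting $m_1\to\infty$, it converges to $C_q=\int G/\hat\E V_1$. Finally $b^{pk}e^{-sy}\ge cb^{(p-s)k}\to\infty$, so the $O(1)$ term does not matter. \done

\medskip\noindent\textbf{Proof of (ii) when $\tau<v$.} Put
\[
\kappa=-\varphi'(-s)>0,\qquad \alpha=\frac{\tau+\kappa}{v+\kappa}\in(0,1),\qquad \Lambda_k=t^se^{k\varphi(-s)} .
\]
Call a quantity negligible if it is $O(\Lambda_ke^{-ck})$ for some $c>0$. Bounded quantities are negligible, so we may insert the events $A_n$ in $W$.

(a) \emph{Lower bound.} Let $j=\lfloor\alpha k\rfloor$ and $b^j\le n\le2b^j$. If $\theta$ attains the minimum in (\ref{eq:B}), subadditivity gives $\E S_{n,j}^\theta\le2B^{\theta j}$. Hence $S_{n,j}\le CB^j$ with probability at least $1/2$. Independently, with probability at least $c$, no level above $j$ is refreshed at the steps $2,\dots,n$. Since $(\log t-jv)/(k-j)\to-\kappa$, (F2) and (\ref{eq:s}) give
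\begin{equation}\label{eq:low}
W(t)\ge cb^{pj}\,\PP\big(\Pi_{k-j}\le t/(CB^j)\big)=\Lambda_ke^{o(k)} .
\end{equation}
Negligible quantities are therefore $o(W(t))$.

(b) \emph{Large $n$.} Fix $u\in\G$. Apply Lemma \ref{l:neg} with $\beta$ arbitrarily close to $B$. Uniformly in $j<k$, the terms with $b^j\le n<b^{j+1}$ contribute at most $\exp(k\Phi(\sigma,j/k)+o(k))$ to $W(ut)$, where
\[
\Phi(\sigma,x)=xp\log b+\sigma(\tau-xv)+(1-x)\varphi(-\sigma).
\]
For every $x$ we have $\Phi(s,x)=s\tau+\varphi(-s)$, which is the exponential growth rate of $\Lambda_k$. Also $\partial_\sigma\Phi(s,x)=(\alpha-x)(v+\kappa)$.

Fix $\eta>0$ with $\alpha+2\eta<1$. Taking $\sigma$ slightly above $s$ shows that the terms with $b^{(\alpha+\eta)k}<n<b^k$ are negligible. For $n\ge b^k$, take $j=k$ and $\sigma>\max(p,s)$. The resulting rate is $p\log b+\sigma(\tau-v)<s\tau+\varphi(-s)$, so these terms are negligible too.

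(c) \emph{The slow levels do not move.} Let $K=\lceil(\alpha+2\eta)k\rceil$ and $m=k-K$. For $n\le b^{(\alpha+\eta)k}$, the event $F_n=\bigcup_{K<l\le k}F_{n,l}$ has probability at most $Cb^{-\eta k}$. By Lemma \ref{l:neg} with $\sigma=s$, these events contribute a negligible amount. Hence, up to a negligible error,
\begin{equation}\label{eq:convol}
W(ut)=\int\PP(\log\Pi_m\le x+\log u)\,\mu_k(dx),
\end{equation}
where
\[
\mu_k(dx)=\sum_{n\le b^{(\alpha+\eta)k}}w_n\PP(F_n^c)\,\PP\big(\log(t/S_{n,K})\in dx,\,A_n\big)
\]
does not depend on $u$. Lemma \ref{l:neg} and (\ref{eq:s}) also give $\int e^{sx+m\varphi(-s)}\mu_k(dx)\le\Lambda_ke^{o(k)}$.

(d) \emph{The ratio limit.} Fix $\eta'>0$. If $|x/m+\kappa|>\eta'$, Chernoff's bound with an exponent slightly above or below $s$ gives
\[
\PP(\log\Pi_m\le x+\log u)\le Ce^{sx+m\varphi(-s)}e^{-cm}.
\]
This range of $x$ is thus negligible in (\ref{eq:convol}). On the remaining range, (F2) shows that the ratio of the integrand to its value at $u=1$ tends uniformly to $u^s$, as $k\to\infty$ and then $\eta'\to0$. Therefore $W(ut)/W(t)\to u^s$.

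The same holds with $t$ replaced by $xt$, for any fixed $x>0$. Monotonicity and Helly's theorem now give the claim with $c_k=W(t)$, which tends to infinity by (\ref{eq:low}). For $q=2$ we have $s<1$ and $\varphi(-s)=\log b-sv\ge(1-s)v>(1-s)\tau$. So (\ref{eq:low}) also gives $c_k/t\to\infty$. \done

\medskip\noindent\textbf{Proof of (ii) when $v<\tau<\varphi'(1)$.} Here $\varphi'(1)>\log b$, so (\ref{eq:v}) holds with $\theta_c<1$. In this proof let $\theta=\theta_k$ solve $k\varphi'(\theta)=\log t$. It converges to the value in the statement, which lies in $(\theta_c,1)$. For $z>0$ put
\[
g_n(z)=1-\E e^{-zS_n/t},\qquad a_k=t^{-\theta}\E X_1^\theta,\qquad n_1=\lceil k^2b^k\rceil,\qquad n_2=\lceil k^3b^k\rceil .
\]
We first show that, for fixed $z>0$ and $u\in\G$, uniformly in $n\le n_2$,
\begin{equation}\label{eq:g}
g_n(z)\asymp na_k/\sqrt k,\qquad g_n(uz)/g_n(z)=u^\theta+o(1).
\end{equation}

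(a) \emph{Size-biasing.} We use the change of measure of Kahane and Peyri\`ere (1976). Let $\PP_i$ have density $X_i^\theta/\E X_i^\theta$, and put $D_i=S_n/X_i\ge1$. Multiplying $1-e^{-zS_n/t}$ by $\sum_iX_i/S_n=1$ gives
\begin{equation}\label{eq:bias}
g_n(z)=z^\theta a_k\sum_{i=1}^n\E_i\Big[D_i^{\theta-1}f_\theta\big(\log(zX_i/t)+\log D_i\big)\Big].
\end{equation}
Under $\PP_i$ the levels and the innovations remain independent. The variables $\epsilon_i,M_{1,i},\dots,M_{k,i}$ have tilted laws, and the conditional law of everything else given them is unchanged.

(b) \emph{Distant durations.} Let $Y_j$ be the sum of $X_{i'}/X_i$ over those $i'\in\{1,\dots,n\}$ with $b^j\le|i'-i|<b^{j+1}$. Put $Q_l=M_{l,i}^{-\theta_c}\E M^{\theta_c}$. Between $i$ and $i'$, level $l$ is not refreshed with probability $\exp(-\nu|i'-i|b^{-l})$. Otherwise $M_{l,i'}$ is an independent copy of $M$. Subadditivity therefore bounds the conditional mean of $Y_j^{\theta_c}$, given the tilted variables, by
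\[
Cb^j\epsilon_i^{-\theta_c}\prod_{l\le\min(j,k)}\big(Q_l+e^{-\nu b^{j-l}}\big)\prod_{j<l\le k}\big(1+\nu b^{j+1-l}Q_l\big).
\]
Raise this to a power $\eta\in(0,1)$ and take expectations. Jensen's inequality and subadditivity give
\[
\E_iY_j^{\eta\theta_c}\le Cb^{\eta j}\big(\E_iQ_1^\eta\big)^{\min(j,k)} .
\]
By (\ref{eq:v}), the derivative of $\log(b^\eta\E_iQ_1^\eta)$ at $\eta=0$ is $\theta_c(v-\varphi'(\theta))$. This is negative and bounded away from zero for large $k$. For a small fixed $\eta$, the bound is thus $Ce^{-cj}$ when $j\le k$. It is $Ck^3e^{-ck}$ for each of the $O(\log k)$ larger values of $j$ that occur. In particular $\E_iD_i^{\eta\theta_c}\le C$.

(c) \emph{Proof of (\ref{eq:g}).} Let $m=\lfloor k^{1/3}\rfloor$. Let $D_i'$ be the sum of $X_{i'}^{(2m)}/X_i^{(2m)}$ over those $i'\in\{1,\dots,n\}$ with $|i'-i|<b^m$. The probability that a level above $2m$ is refreshed in this window is $O(b^{-m})$. With (b) and Markov's inequality, this shows that $0\le D_i-D_i'\le e^{-cm}$ outside an event of $\PP_i$-probability $O(e^{-cm})$.

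The function $D\mapsto D^{\theta-1}f_\theta(x+\log D)$ is bounded and Lipschitz on $[1,\infty)$, uniformly in $x$. Replacing $D_i$ by $D_i'$ therefore changes each expectation in (\ref{eq:bias}) by $o(k^{-1/2})$. The argument of $f_\theta$ becomes $x_i+R$, where
\[
x_i=\log\big(zX_i^{(2m)}D_i'\big)-2m\varphi'(\theta),\qquad R=\sum_{2m<l\le k}\big(\log M_{l,i}-\varphi'(\theta)\big).
\]
Under $\PP_i$ the sum $R$ is independent of $(x_i,D_i')$. Uniformly in $i$ and $n$, the variables $D_i'\ge1$ are tight and $x_i/\sqrt k\to0$ in probability. Apply (F3) conditionally on $(x_i,D_i')$. Each expectation is of exact order $k^{-1/2}$, and it changes by $o(k^{-1/2})$ when $z$ is replaced by $uz$. This proves (\ref{eq:g}).

(d) \emph{Long sums.} Write $g=g_{n_2}(z)$. By (\ref{eq:g}), $k^{-1}\log g=\log b+\varphi(\theta)-\theta\varphi'(\theta)+o(1)$, which has a finite negative limit. Also $g_{n_1}(z)=O(g/k)$.

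Divide the positive integers into alternating gaps of length $n_1$ and blocks of length $n_2$. All levels are refreshed in a given gap, except with probability at most $\eta_k=ke^{-\nu k^2}=o(g)$. When they are, the next block has the stationary law and is independent of everything before the gap. With $j=\lfloor n/(n_1+n_2)\rfloor$, successive conditioning gives
\[
(1-g-\eta_k)^{j+1}-(j+1)g_{n_1}(z)\le\E e^{-zS_n/t}\le(1-g+\eta_k)^j .
\]
Hence $\E e^{-zS_n/t}\to e^{-x}$ if $ng/n_2\to x$, and $\E e^{-zS_n/t}\le Ce^{-cng/n_2}$ for all $n$. By dominated convergence,
\[
\widehat W(z/t):=\sum_nw_n\E e^{-zS_n/t}\sim\Gamma(q+1)\big(n_2/g_{n_2}(z)\big)^p .
\]

Put $c_k=\widehat W(1/t)$. By (\ref{eq:g}), $\widehat W(z/t)/c_k$ is bounded for each $z>0$, and $\widehat W(uz/t)/\widehat W(z/t)\to u^{-s}$. Helly's theorem and the continuity theorem for Laplace transforms (Feller, 1971, XIII.1) give subsequential limits $W_\infty$ whose transforms equal one at $z=1$ and have this scaling property. By uniqueness of transforms, $W_\infty(ux)=u^sW_\infty(x)$. Since $W_\infty$ is nondecreasing and not identically zero, it is positive on $(0,\infty)$.

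Finally, $k^{-1}\log c_k\to p(\theta\tau-\varphi(\theta))$, where $\theta$ is now the limiting value. This value uniquely maximizes $\sigma\tau-\varphi(\sigma)$, so $\theta\tau-\varphi(\theta)>\tau-\varphi(1)=\tau\ge0$. Thus $c_k\to\infty$, and $c_k/t\to\infty$ when $p=1$. \done

\subsection{An inequality for reversible duration models}
Lemma \ref{l:W} describes $U(t)$, but an autocovariance at a distant lag depends on the increment of $U$ over a much shorter interval. To control it we use the transform
\[
\widehat U(z)=\int e^{-zx}\,U(dx)=\sum_{n\ge1}\E e^{-zS_n},\qquad \mathrm{Re}\,z>0 .
\]

\begin{lemma}\label{l:rev}
There is a constant $C$, depending only on the law of $\epsilon_1$, such that
\[
|z\widehat U'(z)|\le C\big(1+\widehat U(|z|)\big),\qquad \mathrm{Re}\,z>0 .
\]
\end{lemma}

\noindent\emph{Proof.} By conjugation we may take $\mathrm{Im}\,z\ge0$. Let $\mathcal L(w)=\E e^{-w\epsilon_1}$. For $w$ in the closed first quadrant,
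\begin{equation}\label{eq:L}
c\,|w\mathcal L'(w)|\le\min(|w|,1)\le C\big(1-|\mathcal L(w)|^2\big)-2\,\mathrm{Im}\,\mathcal L(w).
\end{equation}
The first inequality follows from $|\mathcal L'|\le1$ and from an integration by parts using (A2). For the second, note that near zero
\[
1-|\mathcal L(w)|^2-\mathrm{Im}\,\mathcal L(w)=2\,\mathrm{Re}\,w+\mathrm{Im}\,w+o(|w|)\ge|w|/2 .
\]
Away from zero, $|\mathcal L|$ is bounded away from one because $\epsilon_1$ has a density. Since $1-|\mathcal L|^2\ge0$, any large enough $C$ works.

Let $P$ be the transition operator of the chain $\mathbf M_i=(M_{1,i},\dots,M_{k,i})$, and let $\pi$ be its stationary law. Each level is reversible, so $P$ is a self-adjoint contraction on $L^2(\pi)$. Let $\psi$ be the product of the coordinates of the state, and put
\[
D=\mathcal L(z\psi),\qquad g=\sum_{n\ge0}\E\big[e^{-zS_n}\mid\mathbf M_0=\cdot\,\big].
\]
The series converges in $L^2(\pi)$ by the remark after Lemma \ref{l:neg}. The Markov property gives $g=1+P(Dg)$ and $\widehat U(z)=\pi(Dg)$. Taking squared norms in the first identity yields
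\[
\pi\big((1-|D|^2)|g|^2\big)\le1+2|\widehat U(z)| .
\]
Taking its inner product with $Dg$, and using that $\langle Dg,P(Dg)\rangle$ is real, yields
\[
\big|\pi\big(|g|^2\,\mathrm{Im}\,D\big)\big|\le|\widehat U(z)| .
\]

Given $\mathbf M_i$, the duration $X_i$, the earlier durations and the later durations are independent. By reversibility, the earlier ones read backwards have the same conditional law as the later ones. Hence
\[
\widehat U'(z)=-\sum_{n\ge1}\sum_{i=1}^n\E\big[X_ie^{-zS_n}\big]=\pi\big(g^2\,\psi\,\mathcal L'(z\psi)\big).
\]
Combining the last three displays with (\ref{eq:L}) gives $|z\widehat U'(z)|\le C(1+|\widehat U(z)|)$. Gronwall's inequality along the circular arc from $|z|$ to $z$ then gives $1+|\widehat U(z)|\le C(1+\widehat U(|z|))$, and the lemma follows. \done

\subsection{Proof of Proposition \ref{p:main}}
Take $q=2$, so that $s=2d$ in Lemma \ref{l:W}. The model is aperiodic, so every limit $W_\infty$ is a multiple of $x^s$. Any sequence in $[\Delta_0,T_k]$ has a subsequence to which the lemma applies. Hence, uniformly in $t\in[\Delta_0,T_k]$ and for each $x>0$,
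\begin{equation}\label{eq:rv}
U(xt)/U(t)\to x^s,\qquad U(t)/t\to\infty .
\end{equation}
By (\ref{eq:palm}),
\begin{equation}\label{eq:var}
\Var_NN(t)=t-t^2+2\int_0^tU(x)\,dx .
\end{equation}
So for each $x>0$, uniformly in $\Delta\in[\Delta_0,T_k]$,
\begin{equation}\label{eq:varas}
\Var_NN(x\Delta)\sim\E_NN(x\Delta)^2\sim\frac{2}{1+s}\,x^{1+s}\Delta\,U(\Delta).
\end{equation}
It suffices to prove (a) and (b) along sequences $(\Delta,h)$ in which $h$ is constant or tends to infinity.

\emph{Constant $h$.} The covariance of $N_0$ and $N_h$ is half the second difference of $x\mapsto\Var_NN(x\Delta)$ at $h$. By (\ref{eq:varas}), the correlation tends to $\rho_d(h)$.

\emph{The case $h\to\infty$.} We use Fourier inversion, as in classical proofs of strong renewal theorems (e.g. Erickson, 1970). Put $t=h\Delta$ and $K(x)=(1-|x|)_+$. The second difference of (\ref{eq:var}) gives
\begin{equation}\label{eq:cov}
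\Cov_N(N_0,N_h)=\Delta\int K\Big(\frac{x-t}\Delta\Big)U(dx)-\Delta^2 .
\end{equation}
The Fourier transform of $K$ is $\widehat K(\omega)=4\omega^{-2}\sin^2(\omega/2)$. With $z=1+\mathrm i\omega$,
\begin{equation}\label{eq:four}
\frac h{U(t)}\int K\Big(\frac{x-t}\Delta\Big)\frac xt\,e^{1-x/t}\,U(dx)
=\frac1{2\pi}\int_{-\infty}^\infty\widehat K(\omega/h)\,e^{z}\,\frac{-\widehat U'(z/t)}{t\,U(t)}\,d\omega .
\end{equation}

We need two bounds on $U$. For any $t'>0$ and any integer $m\ge1$, (\ref{eq:palm}) and Minkowski's inequality give
\[
2mt'U(mt')\le\E_NN(2mt')^2\le4m^2\E_NN(t')^2\le4m^2t'\big(1+2U(t')\big).
\]
Thus $U(mt')\le2m(1+2U(t'))$. For large $k$ it follows that $1+\widehat U(1/t')\le CU(t')$ for all $t'\ge\Delta_0$. Together with (\ref{eq:rv}), it also follows that for fixed $z$,
\[
\frac{-\widehat U'(z/t)}{t\,U(t)}\to\int_0^\infty xe^{-zx}sx^{s-1}dx=s\,\Gamma(1+s)z^{-1-s}.
\]
Second, iterating (\ref{eq:rv}) with $x=1/2$ gives $U(t')\le C(t'/t)^{s/2}U(t)$ for $\Delta\le t'\le t$ and large $k$.

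Apply both bounds with $t'=t/\min(|z|,h)$. By Lemma \ref{l:rev}, and because $\widehat U$ decreases on $(0,\infty)$, the integrand on the right of (\ref{eq:four}) is bounded in modulus by
\[
C\,\widehat K(\omega/h)\,|z|^{-1}\min(|z|,h)^{-s/2}\le C|z|^{-1-s/2}.
\]
By dominated convergence and Laplace inversion, the right side of (\ref{eq:four}) tends to
\[
\frac{s\,\Gamma(1+s)}{2\pi}\int_{-\infty}^\infty e^zz^{-1-s}\,d\omega=s .
\]
On the left, $(x/t)e^{1-x/t}\to1$ uniformly for $|x-t|\le\Delta$. Since $U(t)/t\to\infty$, (\ref{eq:cov}) gives $\Cov_N(N_0,N_h)\sim s\Delta U(t)/h$. Dividing by (\ref{eq:varas}),
\[
\Corr_N(N_0,N_h)\sim\frac{s(1+s)}{2h}\,\frac{U(h\Delta)}{U(\Delta)}\sim\rho_d(h)\,\frac{U(h\Delta)}{h^sU(\Delta)} .
\]
Under the conditions of (a), the last ratio tends to one by Lemma \ref{l:W}(i). In general, iterating (\ref{eq:rv}) with $x=2$ shows that it is $h^{o(1)}$, which proves (b).

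\emph{Realized variance.} Given the event times, the returns over disjoint intervals are independent and normal, with variances equal to $\sigma_\xi^2$ times the counts. For $h\ge1$ this gives
\begin{align*}
\Cov_N(RV_0,RV_h)&=\sigma_\xi^4\,\Cov_N(N_0,N_h),\\
\Var_N(RV_0)&=\sigma_\xi^4\big[\Var_NN(\Delta)+2J\,\E_NN(\Delta/J)^2\big].
\end{align*}
By (\ref{eq:varas}), the bracket is asymptotic to $(1+2J^{-s})\Var_NN(\Delta)$, uniformly in $\Delta$. This proves (c). \done

\subsection{Proof of Proposition \ref{p:pairs}}
Put $\delta=1-2d_X$ and $s=2d$. Take $M=M'M''$ with independent factors. Let $M''$ be log-normal with unit mean and with variance so small that $\E(M'')^2<b^\delta$ and $\E(M'')^{-s}<b^{1-s}$. Define $\sigma>0$ by $(1+\sigma^2)\E(M'')^2=b^\delta$.

For $0<x<1/\sigma$, let $M'$ equal $1-\sigma x$ with probability $1/(1+x^2)$, and $1+\sigma/x$ otherwise. It has mean one and variance $\sigma^2$, so $\E M^2=b^\delta$ for every $x$. The moment $\E(M')^{-s}$ is continuous in $x$, tends to one as $x\to0$, and tends to infinity as $x\to1/\sigma$. Some $x$ therefore gives $\E M^{-s}=b^{1-s}$.

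The model is aperiodic because $\log M$ has a density. By Jensen's inequality, $\E(M\log M)\le\log\E M^2<\log b$. Hence $B=b$, and (\ref{eq:d}) holds with the prescribed $d$. \done

\subsection{Proof of Proposition \ref{p:mom}}
In both cases $\zeta(q)=1+s$, with $s$ as in Lemma \ref{l:W}(ii). Along the subsequences given by that lemma, (\ref{eq:palm}) and bounded convergence show that for $u\in\G$,
\[
\frac{\E_NN(ut_k)^q}{t_kc_k}\to\int_0^uW_\infty(x)\,dx=u^{1+s}\int_0^1W_\infty(x)\,dx .
\]
The last integral is positive and finite. The ratio in the proposition therefore tends to $u^{1+s}$ along every such subsequence, and hence along the full sequence. If the model is aperiodic and $\G\ne(0,\infty)$, then $\varphi'(1)<\log b=v$ and $t_k=o(b^k)$, so Lemma \ref{l:W}(i) gives the result for all $u>0$. For $q=2$ the squared mean $(ut_k)^2$ is $o(t_kc_k)$, which proves the statement about variances. \done

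\end{document}
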